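# Butterfly-Net2 at the Optimal Rate: A Real Fourier Transform Initialization and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Li and Cheng proved that Butterfly-Net2 (BNet2) and the corresponding dense CNN approximate the discrete Fourier transform with an error exponentially small in the depth $L$. With channel parameter $r$, their bound gains at most a factor $2^{r-2}$ per layer. We determine the optimal rates for the same architectures. For a fixed frequency window and bounded real inputs, the best relative error is of exact order $2^{-4rL}$ for BNet2 and $2^{-8rL}$ for the CNN, in every $\ell^p$ norm. For unbounded real inputs the orders are $2^{-2rL}$ and $2^{-4rL}$. The upper bounds come from an explicit initialization, and the lower bounds hold for all weights. For bounded inputs we also track the window size $K$. The optimal rate of BNet2 changes near $L=2\log_2K$, and below this depth a logarithmic factor appears.

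## 1 Introduction

Many solvers for PDEs and signal restoration are built from Fourier transforms (FT). A convolutional network that reproduces the FT can start its training from such a solver, so it is useful to know how accurately a given architecture can represent this operator. Butterfly-Net [2] does so by imitating the butterfly algorithm [4]. Xu, Li and Cheng [1] simplified it to BNet2, a CNN with sparse channel connections, and [3] treats two dimensions. The main theorem of [1] concerns the FT operator $\mathcal K$ with $K$ output frequencies. If $\pi eK\le r2^L$, it gives a BNet2 or CNN $\mathcal B$ with

$$\|\mathcal Kf-\mathcal B(f)\|_p\le C_{r,K}\left(\frac{r^{1-1/p}\,(\frac2\pi\ln r+1)}{2^{r-2}}\right)^{L}\|f\|_p .\tag{1}$$

The experiments in [1] show a decay of about $2^{-r}$ per layer, which is the order of the local interpolation error.

Other work studies how local errors accumulate in linear butterfly schemes. Kunis and Melzer [5] analyze the Fourier kernel. Börm, Börst and Melenk [6] show that iterated interpolation is stable once the degree exceeds a multiple of $\log L$. Le, Zheng, Riccietti and Gribonval [7] and Persson et al. [8] compute butterfly matrices within a factor $O(\sqrt L)$ of the best Frobenius error, and [9] describes the real part of a butterfly factorization. These results do not determine the best error of a ReLU network of a given size.

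This paper determines that error. The construction uses two observations. First, [1] spends four real channels on each complex number, although two suffice on bounded inputs. This use of biases is standard, see for example [13]. Second, a real signal carries the frequencies $\xi$ and $-\xi$ in the same data, and on short time intervals the expansion around $-\xi$ improves the one around $\xi$. Pairing conjugate frequencies is familiar from Bruun's exact FFT [12], and here it doubles the order of approximation. Exponential-polynomial moments appear in Strain's butterfly algorithm [10], and local polynomial expansions in the partial FT of [11]. Our stability proof follows the nested-domain idea of [6], in a norm that controls all $p$ at once. Our lower bounds use the Borsuk–Ulam method of DeVore, Howard and Micchelli [15], the count of active ReLU units from [14], and a Riesz product in the manner of Halász [16].

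Our contributions are the following: (1) an initialization of BNet2 and CNN with explicit error bounds, valid on the whole parameter range of (1); (2) lower bounds for all weights and all continuous activations, which identify the rates $2^{-4rL}$ and $2^{-8rL}$ and so separate the two architectures; (3) the exact rates for unbounded inputs; (4) a proof that the logarithm in our upper bound is necessary in the spectral norm for networks differentiable at the origin.

## 2 Butterfly-Net2

Write $[m]=\{0,\dots,m-1\}$ and $e_\xi(s)=e^{-2\pi i\xi s}$. Let $N=w2^L\ge K$. The input is a real vector $f$ on the grid $[N]/N$, and $\mathcal K(\xi,t)=e_\xi(t)$ for $\xi\in[K]$.

At *level* $\ell\in\{1,\dots,L\}$ we split $[0,K)$ into $2^\ell$ equal half-open intervals $A$. We split $[0,1)$ into $2^{L-\ell}$ equal half-open intervals $B^\ell_j$, with centers $b^\ell_j$ and half-length $\tau_\ell=2^{\ell-L-1}$. The bounds involve the parameters

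$$\gamma=\frac{K}{r2^L},\qquad \lambda=\frac{20K^2}{r^22^L}.$$

We denote by $n(q)$ the largest integer $n\ge1$ with $K2^{-n}>q$, and put $n(q)=0$ if there is none.

### 2.1 BNet2 and CNN Revisit

The network of [1] has $r$ complex channels per frequency interval, implemented as $4r$ real channels. We keep this size. Its hidden variables are vectors $Z_{A,j}\in\mathbb R^{4r}$, and its activation $\sigma$ is ReLU unless stated otherwise.

- **Layer 0:** For $A$ of level 1, $Z_{A,j}=\sigma(W_A\,f|_{B^1_j}+\beta_A)$.
- **Layer $\ell=1,\dots,L-1$:** For $A$ of level $\ell+1$ with parent $A'$,
$$Z_{A,j}=\sigma(W_{A,0}Z_{A',2j}+W_{A,1}Z_{A',2j+1}+\beta_A).$$
- **Layer $L$:** For $A$ of level $L$ and $\xi\in A$, the real and imaginary parts of $\mathcal B(f)(\xi)$ are linear functions of $Z_{A,0}$.

The CNN has the same $4r2^\ell$ channels at level $\ell$, with all channel connections allowed. In particular it contains BNet2.

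### 2.2 Approximation Error

Like the experiments in [1], we measure the error relative to the operator norm:

$$\epsilon_p(\mathcal B)=\sup_{0<\|f\|_\infty\le1}\frac{\|\mathcal Kf-\mathcal B(f)\|_p}{\|\mathcal K\|_p\|f\|_p}.$$

For ReLU networks, rescaling the biases replaces the unit cube by any other cube centered at $0$. We write $\bar\epsilon_p(\mathcal B)$ for the supremum over all real $f\ne0$. Interpolating between $\|\mathcal K\|_1=K$, $\|\mathcal K\|_2=\sqrt N$ and $\|\mathcal K\|_\infty=N$ gives

$$\|\mathcal K\|_p\le N^{1-1/p}K^{(2/p-1)_+}.\tag{2}$$

**Remark 1.** Appendix C shows that the absolute error grows like $N^{1-1/p}$ when $r,K,L$ are fixed. For unweighted norms and $p>1$, the constant in (1) must therefore depend on $w$. We compare with (1) at fixed $w$.

## 3 Fourier Transform Initialization

### 3.1 Preliminary

Let $V$ be the solution space of a homogeneous linear ODE of order $d$ with constant coefficients. It is invariant under translation. For an entire function $y$ and a point $b$, exactly one element of $V$ has the same derivatives of orders $0,\dots,d-1$ as $y$ at $b$. We call it the *match of $y$ in $V$ at $b$*.

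Fix an integer $q\ge2$, and put $\nu=K/(q2^L)$ and $n=n(q)$. We will take $q=2r$ for bounded inputs and $q=r$ for unbounded inputs. Let $P_d$ be the space of polynomials of degree less than $d$. To an interval $A$ of level $\ell$ with center $c$, BNet2 assigns

$$V_A=\begin{cases}e_cP_q+e_{-c}P_q,&\ell\le n\text{ and }80\nu2^\ell\le1\quad(\textit{paired level}),\\ e_cP_q,&\ell\le n\text{ and }80\nu2^\ell>1\quad(\textit{unpaired level}),\\ \operatorname{span}\{e_\xi:\xi\in A\cap\mathbb Z\},&\ell>n.\end{cases}$$

For the CNN we treat all channels of level $\ell$ as one group $A=[0,K)$, with $V_A=P_{2^{\ell+1}q}$. In both cases $\Pi_Ay$ denotes the match of $y$ in $V_A$ at $0$.

### 3.2 Initialization for BNet2 and CNN

The hidden variable at $(A,j)$ stores a linear functional $F_{A,j}$ on $V_A$, through its values on a basis.

- **Layer 0:** For $A$ of level 1, $F_{A,j}(y)=\sum_{t\in B^1_j}f(t)\,y(t-b^1_j)$.
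- **Layer $\ell=1,\dots,L-1$:** For $A$ of level $\ell+1$ with parent $A'$,
$$F_{A,j}(y)=F_{A',2j}\big(\Pi_{A'}[y(\cdot-\tau_\ell)]\big)+F_{A',2j+1}\big(\Pi_{A'}[y(\cdot+\tau_\ell)]\big).$$
- **Layer $L$:** For $A$ of level $L$ and $\xi\in A$, $\mathcal B(f)(\xi)=F_{A,0}\big(\Pi_A[e_\xi(\cdot+\tfrac12)]\big)$.

The coefficients do not depend on $j$, so these layers are convolutions. Appendix A realizes them with ReLU units.

**Theorem 1.** *Let $r\ge1$ and $\gamma\le1/8$. There is a BNet2 such that, for all $p\in[1,\infty]$,*

$$\epsilon_p(\mathcal B)\le40\,(3+\log_2^+\lambda)\,\big(5\gamma\min(1,\lambda)\big)^{2r}.\tag{3}$$

*There is a CNN such that $\epsilon_p(\mathcal B)\le(3\gamma)^{8r}$ for all $p\in[1,\infty]$.*

The proof is in Appendix B. The hypothesis is weaker than that of (1), since $\pi e>8$. Once $\lambda\le1$, the bound (3) reads

$$\epsilon_p(\mathcal B)\le120\,(100K^3/r^3)^{2r}\;2^{-4rL}.$$

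By (2), the absolute error bound at fixed $w$ then gains $2^{4r-1+1/p}$ per layer, against at most $2^{r-2}$ in (1). For $K=64$, $r=4$ and $L=10$, the right side of (3) is below $3\cdot10^{-7}$. This is smaller than the errors, from $6.4\cdot10^{-7}$ to $3.1\cdot10^{-6}$, measured for the original initialization in [1, Table 1].

**Remark 2.** In BNet2, only the paired levels use that $f$ is real. For complex inputs one can leave all levels unpaired. Under the hypotheses of Proposition 5 with $q=2r$, the same proof then gives relative error at most $20n(5\gamma)^{2r}$.

## 4 Optimality Results

### 4.1 Arbitrary Weights and Activations

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\gamma\le1/8$, let $K\le N/2$ be even, let $\sigma$ be continuous, and let $p\in[1,\infty]$.*

*(a) If $n=n(2r)\ge1$ and $w2^n>4r$, then every BNet2 satisfies*
$$\epsilon_p(\mathcal B)\ge K^{-(2/p-1)_+}\big(c\gamma\min(1,\lambda)\big)^{2r}.$$

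*(b) If $K>4r$ and $w>4r$, then every CNN satisfies*
$$\epsilon_p(\mathcal B)\ge K^{-(2/p-1)_+}(c\gamma)^{8r}.$$

*In each case, if the size conditions fail, some ReLU network of that type has $\epsilon_p=0$.*

For fixed $r$ and $K$, the rates $2^{-4rL}$ and $2^{-8rL}$ are thus exact for every $p$. For $p\ge2$, Theorems 1 and 2 agree up to a factor $C^r$, uniformly in $K,L,N$, for the CNN and for BNet2 with $\lambda\le1$. For $\lambda>1$, the best error of BNet2 is $\gamma^{2r}$ up to $C^r$ and a logarithm.

### 4.2 Unbounded Inputs

The initialization of [1] has no biases, so one network serves inputs of every size. Under this stronger requirement the optimal exponents are halved.

**Theorem 3.** *Fix $r\ge2$ and an even $K>2r$. For all sufficiently large $L$, all $w>2r$ and all $p\in[1,\infty]$, the infima over ReLU networks satisfy*

$$\inf_{\mathrm{BNet2}}\bar\epsilon_p\asymp2^{-2rL},\qquad\inf_{\mathrm{CNN}}\bar\epsilon_p\asymp2^{-4rL},$$

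*with constants depending only on $r$ and $K$. The upper bounds are attained without biases.*

Theorems 2 and 3 are proved in Appendix C.

### 4.3 The Logarithmic Factor

Call a network *regular* if $\sigma$ is differentiable, or if $\sigma$ is ReLU and the map $\mathcal B$ is differentiable at $0$. Our networks and those of [1] are regular.

**Theorem 4.** *Let $K\le N/2$ be a power of two. Put $\delta=K/2^L$ and $Q=\min(1/\delta,K\delta)$. There are $c_r,Q_r>0$, depending only on $r$, such that for $Q\ge Q_r$ every regular BNet2 satisfies*
$$\epsilon_2(\mathcal B)\ge c_r\,\delta^{2r}\log Q .$$

The proof is in Appendix D. Suppose that $2^L\ge K^{1+\eta}$ for a fixed $\eta>0$ and that $K\delta$ is large. Together with (3), the theorem shows that the best spectral error of a regular BNet2 has exact order $\delta^{2r}\log(K\delta)$.

Three refinements remain open: whether non-regular networks need the logarithm, its exact size when $p\ne2$ or $2^L=K^{1+o(1)}$, and the exact dependence on $K$ when $p<2$. None of them affects the depth rates.

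## Appendix A. Real Valued Network

In BNet2, each $F_{A,j}$ is determined by at most $2q$ real numbers. At levels that are not paired, this holds because $\dim_{\mathbb C}V_A\le q$. The paired levels form an initial segment, and their spaces have bases of $2q$ real functions. Translation and matching preserve real functions in such spaces, so by induction $F_{A,j}$ is real on these bases. In the same way, the CNN needs $2^{\ell+1}q$ real numbers per time interval at level $\ell$.

If $q=r$, store each real number $x$ as the pair $\sigma(x),\sigma(-x)$. This needs no biases and works for all $f$.

If $q=2r$, store $x$ as $\sigma(x+C)=x+C$, where $C$ bounds all the stored numbers for $\|f\|_\infty\le1$. The bias of the next layer removes the shift. At level $L$, store instead the positive and negative parts of the real and imaginary parts of the outputs. They fit because each interval of level $L$ contains at most $r$ integers. Layer $L$ then needs no bias.

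Unrolling the recursion of Section 3.2 gives the matrix of the network. Fix $(\xi,t)$. Let $A_\ell$ be the group of level $\ell$ containing $\xi$, and let $b_\ell$ be the center of the time interval of level $\ell$ containing $t$. Then

$$\mathcal B(\xi,t)=y_1(t),\qquad y_{L+1}=e_\xi,\qquad y_\ell=\text{the match of }y_{\ell+1}\text{ in }V_{A_\ell}\text{ at }b_\ell.\tag{4}$$

## Appendix B. Proof of Theorem 1

For a function $M(\xi,t)$, let $\|M\|_*$ be the infimum of $\sum_k\|\varphi_k\|_\infty\|\psi_k\|_\infty$ over all representations $M=\sum_k\varphi_k(\xi)\psi_k(t)$. This is the classical Varopoulos tensor norm. It is submultiplicative for the entrywise product $\circ$, and for every matrix $X$,

$$\|X\circ M\|_p\le\|M\|_*\|X\|_p,\qquad\|e^{i\varphi(\xi)\psi(t)}\|_*\le e^{\|\varphi\|_\infty\|\psi\|_\infty}.\tag{5}$$

Write the matrix (4) as $\mathcal K\circ(1+M)$. It suffices to bound $\|M\|_*$.

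For a power series $v(s)=\sum_av_as^a$ whose coefficients are functions of $(\xi,t)$, put $|v|_R=\sum_a\|v_a\|_*R^a$ and $[v]_{\ge d}=\sum_{a\ge d}v_as^a$. This norm is also submultiplicative, and

$$|v(\cdot+\psi(t))|_R\le|v|_{R+\|\psi\|_\infty},\qquad|[v]_{\ge d}|_\rho\le(\rho/R)^d|v|_R\quad(\rho\le R).$$

We will also use $\sum_{a\ge d}x^a/a!\le(ex/d)^d$ for $0\le x\le d$. Throughout, $\nu\le1/16$ and $\theta=\pi\nu/2<0.1$.

**Proposition 5.** *Let $q\ge2$ and $\nu\le1/16$, with $\nu\le1/100$ if $q\le3$. Suppose $n(10\nu)^q\le1/20$. Then the BNet2 initialization satisfies*

$$\|M\|_*\le20\sum_{\ell=1}^n\eta_\ell,\qquad\eta_\ell=\big(10\nu\min(1,80\nu2^\ell)\big)^q .$$

*Proof.* **Step 1: a recursion for the local errors.** Let $c_\ell$ be the center of $A_\ell$. For $j=\ell+m$ we have

$$2\pi|\xi-c_\ell|\tau_\ell\le\theta q,\qquad2\pi|c_j-c_\ell|\tau_\ell\le\theta q(1-2^{-m}),\qquad|b_\ell-b_j|\le\tau_j(1-2^{-m}).\tag{6}$$

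For $\ell>n$ we have $y_\ell=e_\xi$. For $\ell\le n$ define $g_\ell$ by

$$(y_{\ell+1}-y_\ell)(b_\ell+s)=e_\xi(b_\ell)\,e_{c_\ell}(s)\,g_\ell(s).$$

Let $T_\ell v$ be $v$ minus its match at $0$ in $e_{-c_\ell}V_{A_\ell}$. Since $y_{\ell+1}=e_\xi-\sum_{j>\ell}(y_{j+1}-y_j)$,

$$g_\ell=T_\ell e_{\xi-c_\ell}-\sum_{j=\ell+1}^nT_\ell\Big[e_{c_j-\xi}(b_\ell-b_j)\;e_{c_j-c_\ell}(s)\;g_j(s+b_\ell-b_j)\Big].\tag{7}$$

**Step 2: one level.** We claim that

$$|T_\ell v|_{2\tau_\ell}\le(2/R)^q|v|_{R\tau_\ell}\quad(R\ge3),\qquad|T_\ell e_{\xi-c_\ell}|_{2\tau_\ell}\le\eta_\ell.\tag{8}$$

At an unpaired level, $T_\ell v=[v]_{\ge q}$. Both claims follow, because $2e\theta\le10\nu$.

At a paired level, put $\omega=4\pi c_\ell$ and let $I$ denote integration from $0$. Then

$$T_\ell v=I^q\Big(e^{i\omega s}\,[e^{-i\omega s}v^{(q)}]_{\ge q}\Big).$$

Indeed, the right side vanishes to order $2q$, and its difference from $v$ is annihilated by $(\partial_s-i\omega)^q\partial_s^q$.

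Put $h=4\pi K\tau_\ell=2\pi\nu q2^\ell$. Then $\omega\tau_\ell\le h$ and $\theta q\le h\le0.08q$. Expand both exponentials. In each term, the factor produced by the $q$ derivatives is at most the divisor produced by the $q$ integrations. Hence

$$|T_\ell v|_{2\tau_\ell}\le e^{2h}\sum_{a\ge q,\ k\ge0,\ a+k\ge2q}\|v_a\|_*(2\tau_\ell)^a\frac{(2h)^k}{k!}.\tag{9}$$

On this range, $1\le(R/2)^{a-q}(3/2)^{k-q}$. So (9) is at most $e^{5h}(2/3)^q(2/R)^q|v|_{R\tau_\ell}$. The first claim follows from $e^{0.4}<3/2$.

For $v=e_{\xi-c_\ell}$ we have $\|v_a\|_*(2\tau_\ell)^a\le(2\theta q)^a/a!$. So (9) is at most

$$e^{2h}\Big(\frac{\theta q}{h}\Big)^q\sum_{m\ge2q}\frac{(4h)^m}{m!}\le(2e\theta)^q\Big(\frac{2e^{1.16}h}{q}\Big)^q\le\eta_\ell .$$

**Step 3: accumulation.** Put $G_\ell=|g_\ell|_{2\tau_\ell}$. If $j=\ell+m$ and $R\le2^m+1$, then $R\tau_\ell+|b_\ell-b_j|\le2\tau_j$. Thus (5)–(8) give

$$G_\ell\le\eta_\ell+\sum_{m=1}^{n-\ell}\kappa_m^q\,G_{\ell+m},\qquad\kappa_m=\min_{3\le R\le2^m+1}\frac2R\,e^{\theta(1-2^{-m})(R+1)}.$$

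If $2^m+1>1/\theta$, take $R=1/\theta$. This gives $\kappa_m\le2\theta e^{1.1}\le10\nu$. These indices contribute at most $1/20$ to $\sum_{m\le n}\kappa_m^q$.

For the other indices take $R=2^m+1$, which gives the following bounds.

| | $\kappa_1$ | $\kappa_2$ | $\kappa_3$ | $\kappa_m$, $m\ge4$ |
|---|---|---|---|---|
| $q\ge4$, $\theta\le0.1$ | $0.82$ | $0.63$ | $0.54$ | $0.34\cdot2^{4-m}$ |
| $q\in\{2,3\}$, $\theta\le0.016$ | $0.69$ | $0.43$ | $0.26$ | $0.34\cdot2^{4-m}$ |

The fourth powers in the first row sum to less than $0.9$, and so do the squares in the second row. Therefore $\sum_{m\le n}\kappa_m^q\le0.95$, and summing over $\ell$ gives $\sum G_\ell\le20\sum\eta_\ell$.

Finally,

$$M=-\sum_{\ell\le n}e_{c_\ell-\xi}(t-b_\ell)\,g_\ell(t-b_\ell).$$

Each $g_\ell$ vanishes to order $q$, so the $\ell$-th term has norm at most $e^{\theta q}2^{-q}G_\ell\le G_\ell$. ∎

**Proof of (3).** Take $q=2r$, so that $\nu=\gamma/2$. If $n=0$, the network is exact. Otherwise $160\nu\le80\nu2^n<\lambda$. Summing the geometric part and counting the remaining levels gives

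$$\sum_\ell\eta_\ell\le\epsilon^*:=(3+\log_2^+\lambda)\big(5\gamma\min(1,\lambda)\big)^{2r}.$$

This proves (3) whenever Proposition 5 applies. There are two other cases.

- If $q=2$ and $\nu>1/100$, then $\lambda>1$ and $\epsilon^*\ge0.03$.
- If $n(10\nu)^q>1/20$, use $n<\log_2\lambda+\log_2\frac1{80\nu}$ and $(10\nu)^q\log_2^+\frac1{80\nu}\le\frac1{64}$. They give $(10\nu)^q\log_2\lambda>1/30$. Hence $\lambda>1$ and $\epsilon^*>1/30$.

In both cases $40\epsilon^*\ge1$, and the zero network satisfies (3). ∎

**Proof of the CNN bound.** Put $d_\ell=2^{\ell+1}q$, so that $2\pi K\tau_\ell=\theta d_\ell$. Let $S_\ell$ be Taylor truncation at $b_\ell$ to degree less than $d_\ell$. By (4),

$$e_\xi-y_1=\sum_{\ell=1}^LS_1\cdots S_{\ell-1}(1-S_\ell)e_\xi .$$

Expanded at $b_\ell$, the function $(1-S_\ell)e_\xi$ equals $e_\xi(b_\ell)[e_\xi]_{\ge d_\ell}$, and $|[e_\xi]_{\ge d_\ell}|_{\tau_\ell}\le(e\theta)^{d_\ell}$.

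Since $|b_k-b_{k-1}|=\tau_{k-1}$, re-expanding at $b_{k-1}$ and truncating is a contraction from $|\cdot|_{\tau_k}$ to $|\cdot|_{\tau_{k-1}}$. Evaluation at $t$ is a contraction from $|\cdot|_{\tau_1}$ to $\|\cdot\|_*$. Division by $e_\xi(t)$ leaves the factor $e_\xi(b_\ell-t)$, of norm at most $e^{\theta d_\ell}$. Thus

$$\|M\|_*\le\sum_{\ell\ge1}(\theta e^{1+\theta})^{d_\ell}\le2(5\nu)^{4q}.\tag{10}$$

For $q=2r$ this is $2(5\gamma/2)^{8r}\le(3\gamma)^{8r}$. ∎

## Appendix C. Proofs of Theorems 2 and 3

For $x\in\mathbb R^m$ put $\hat x(\xi)=\sum_{k\in[m]}x_ke_\xi(k/N)$. A *test family* with parameters $(m,d,A,\eta)$ is a linear map $X\mapsto x_X$ from $\mathbb R^{d+1}$ to $\mathbb R^m$ such that

$$\|x_X\|_\infty\le\|X\|_\infty,\qquad\max_{\xi\in A\cap\mathbb Z}|\hat x_X(\xi)|\ge\eta m\|X\|_\infty .$$

In this appendix, $c$ denotes positive absolute constants.

**Lemma 6.** *(i) Let $d\ge2$ be even and let $K'$ be an integer, with $d<2\min(w,K')$ and $K'\le d2^L/64$. There is a test family with $m=2w$, $A=[0,K')$ and $\eta=(cK'/(d2^L))^d$.*

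*(ii) Under the hypotheses of Theorem 2(a), there is a test family with $m=w2^n$, $d=4r$, $A=[K/2,K/2+K2^{-n})$ and $\eta=(c\gamma\min(1,\lambda))^{2r}$.*

*Proof.* In both cases we choose an integer $a\le m/(d+1)$ and a real vector $\varphi$ supported on $[a]$ with $|\varphi|\le1$. We set $x_X=\sum_{k=0}^dX_k\varphi(\cdot-ka)$. With $v=a/N$ and $X(z)=\sum X_kz^k$,

$$\hat x_X(\xi)=\hat\varphi(\xi)\,X(e_\xi(v)),\qquad|X(\bar z)|=|X(z)|.$$

Suppose that $d+1$ points $z_k$ of the unit circle satisfy $\prod_{l\ne k}|z_k-z_l|\ge\Delta$ for every $k$. Lagrange interpolation gives

$$\max_k|X(z_k)|\ge\frac{\Delta}{(d+1)2^d}\|X\|_\infty.\tag{11}$$

To estimate $\Delta$ we use $|1-e^{2\pi iy}|\ge4\operatorname{dist}(y,\mathbb Z)$ and $j!(k-j)!\ge k!/2^k$.

(i) Take $a=\lfloor2w/(d+1)\rfloor\ge w/(d+1)$ and $\varphi=1$ on $[a]$. Then $K'v\le1/32$, so $|\hat\varphi|\ge a/2$ on $A$. Put $k_0=\lfloor2(K'-1)/d\rfloor\ge K'/d$ and use the points $e_{jk_0}(v)$ with $|j|\le d/2$. They admit $\Delta=(2k_0v)^dd!$. The claim follows from (11), $d!\ge(d/e)^d$ and $dk_0v\ge K'/((d+1)2^L)$.

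(ii) Put $q=2r$, $u=K/N\le1/2$ and $a_0=\lfloor m/(2q+1)\rfloor\ge m/(5q)$. The definition of $n$ gives $\gamma/4\le m/N\le1/16$.

We choose $a$ so that the points are separated from their conjugates. If $a_0u\le1/4$, take $a=a_0$. Otherwise let $a$ be the largest positive integer at most $a_0$ with $\operatorname{dist}(au,\mathbb Z)\ge1/4$. It exists because $u\le1/2$. If $a<a_0$, then $(a+1)u,\dots,a_0u$ all lie in one interval $(k-\frac14,k+\frac14)$ with $k\ge1$, and $au>k-\frac34$. So $a\ge a_0/5$ in every case, and

$$\gamma/100\le qv\le1/32 .$$

Let $\varphi$ be the real or the imaginary part of $e_{K/2}(\cdot/N)$ on $[a]$, chosen so that $\sum\varphi^2\ge a/2$. Then $|\hat\varphi(K/2)|\ge a/2$. For $0\le j\le q$, the frequency $K/2+j$ lies in $A$ and

$$|\hat\varphi(K/2+j)|\ge a/2-\pi qva\ge a/4 .$$

Use the points $z_j=e_{K/2+j}(v)$ for $0\le j\le q$ and $\bar z_j$ for $0\le j<q$. We have $|z_k-z_j|\ge4|k-j|v$. Since $z_kz_j=e^{-2\pi i(au+(k+j)v)}$ and $(k+j)v\le1/16$, the choice of $a$ gives

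$$|z_k-\bar z_j|\ge4s,\qquad s=\min(a_0u,1/6).$$

Because $s\ge qv$, the value $\Delta=(2v)^qq!\,(4s)^q$ works for both groups of points. Moreover $s\ge\min(1,\lambda)/800$ and $a\ge m/(25q)$. Now (11) proves the claim. ∎

**Proof of Theorem 2.** For BNet2 use level $n$ and Lemma 6(ii). For the CNN use level 1 and Lemma 6(i) with $K'=K$ and $d=8r$.

In both cases, the outputs in $A$ depend on each input block of length $m$ only through its image under one continuous map $\Phi:\mathbb R^m\to\mathbb R^d$. The Borsuk–Ulam theorem says that a continuous map from the $d$-sphere to $\mathbb R^d$ takes the same value at some antipodal pair. So there is $X$ with $\|X\|_\infty=1$ and $\Phi(x_X)=\Phi(-x_X)$.

Choose $\xi\in A$ with $|\hat x_X(\xi)|\ge\eta m$. Let $f$ be the concatenation of the blocks $\varepsilon_jx_X$, $j\in[N/m]$. Take for $\varepsilon_j=\pm1$ the signs of the real parts, or of the imaginary parts, of $e_\xi(jm/N)$. One of these two choices gives

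$$|\mathcal Kf(\xi)|=|\hat x_X(\xi)|\,\Big|\sum_j\varepsilon_je_\xi(jm/N)\Big|\ge\eta N/2.\tag{12}$$

The inputs $f$ and $-f$ have the same output at $\xi$, so one of them has error at least $\eta N/2$. Since $\|f\|_p\le N^{1/p}$, (2) gives $\epsilon_p\ge\frac12\eta K^{-(2/p-1)_+}$. This proves (a) and (b).

Now suppose that the size conditions fail.

- If $K\le4r$, then $n=0$ and our BNet2 is exact. It is also a CNN.
- If $w2^n\le4r$, a BNet2 can store the input samples through level $n$, and the exact sums $\sum_{t\in B^\ell_j}f(t)e_\xi(t-b^\ell_j)$, $\xi\in A$, at later levels.
- If $w\le4r$, a CNN can store the input samples through level $L-1$.

In each case the encoding of Appendix A gives an exact network. ∎

**Proof of Theorem 3.** For the upper bounds take $q=r$. When $L$ is large, Proposition 5 applies and every level $\ell\le n$ is paired, so the BNet2 error is $O(\nu^{2r})$. By (10), the CNN error is $O(\nu^{4r})$.

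For the lower bounds, replace $\mathcal B(f)$ by $\lim_{R\to\infty}\mathcal B(Rf)/R$. This deletes the biases and does not increase $\bar\epsilon_p$. Apply Lemma 6(i) with $(K',d)=(K/2,2r)$ for BNet2 and $(K',d)=(K,4r)$ for the CNN. The outputs in $[K']$ see each block through $2d$ first-level units. On the test family these have the form $\sigma(\langle w_k,X\rangle)$.

Discard the zero vectors $w_k$. A union bound on the sphere gives a Euclidean unit vector $U$ with $|\langle w_k,U\rangle|\ge c_r\|w_k\|_2$ for all $k$. After replacing $U$ by $-U$ if necessary, at most $d$ of these inner products are positive. Choose $X\in\mathbb R^{d+1}$ orthogonal to the corresponding $w_k$, with $\|X\|_2=c_r$. Then all $2d$ units take the same values at $U+X$ and $U-X$.

Choose $\xi$ and $\varepsilon_j$ for this $X$ as in (12). Let $f_\pm$ have blocks $x_U\pm\varepsilon_jx_X$. These two inputs have the same output at $\xi$, and $\|f_\pm\|_\infty\le1+c_r$. Their transforms differ at $\xi$ by at least $\eta N\|X\|_\infty$. By (2), $\bar\epsilon_p\ge c_{r,K}2^{-dL}$. ∎

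## Appendix D. Proof of Theorem 4

Put $q=2r$ and $\epsilon=\sqrt2\,\epsilon_2(\mathcal B)$, which we may assume finite. Then $\mathcal B(0)=0$. Write the Jacobian of $\mathcal B$ at $0$ as $\mathcal K\circ(1+M)$. On complex vectors,

$$\|\mathcal K\circ M\|_2\le\epsilon\sqrt N.\tag{13}$$

In particular, each row of $M$ has root mean square at most $\epsilon$.

The Jacobian has the following *rank property*. On a block $A\times B^\ell_j$ with $A$ of level $\ell$, its rows are complex combinations of $2q$ real vectors. For differentiable $\sigma$ this is the chain rule. A ReLU network differentiable at $0$ is linear near $0$. Its Jacobian can therefore be computed on a nearby open set with a constant activation pattern, where the chain rule applies again.

**Setup.** Let $J=\lfloor c'\log_2Q\rfloor$ and $H=2^{q(J+1)}$, where $c'>0$ is small in terms of $r$ and $Q$ is large. The notation $\lesssim$ hides a factor $C_rH^{C_r}$, with $C_r$ independent of $c'$. We choose $c'$ so that $4H\le Q$ and each of the finitely many hidden factors is at most $Q^{1/2}$. We may assume $\epsilon\le J\delta^q$, since otherwise we are done.

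Let $\mathbb E$ denote the average over the integers $\xi\in[K/4,K/2)$ and all grid points $t$. Put

$$\alpha=\xi\bmod H=\sum_{k\ge0}\alpha_k2^k,\qquad u=\frac t\delta\bmod1=\sum_{k\ge1}u_k2^{-k},\qquad G=e^{-2\pi i\delta\alpha u}.$$

The $\log_2H$ binary digits of $\alpha$ and the first $\log_2H$ binary digits of $u$ are independent fair bits. They are also independent of the rest of $u$. For $1\le j\le J$ define

$$\rho_j=\prod_{k=(j-1)q}^{jq-1}(-1)^{\alpha_k},\qquad\chi_j=\prod_{k=jq+1}^{jq+q}(-1)^{u_k},\qquad\Psi=\prod_{j=1}^J(1+\rho_j\chi_j)-1.$$

The product is nonnegative with mean one, so $\mathbb E|\Psi|\le2$.

**Step 1: $|\mathbb E[\Psi M]|\le2e^{2\pi}\epsilon$.** The function $\Psi$ is constant on each set where $\alpha$ and $\lfloor Hu\rfloor$ are fixed. Such a set has $N/H$ columns. Its rows split into progressions $\xi_1+k/\delta$, $k\in[H]$, because $H$ divides $1/\delta$ and $H/\delta$ divides $K/4$.

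On each resulting submatrix, $\overline{\mathcal K}=e^{2\pi i\xi_1t}e^{2\pi iku}$, with $u$ in an interval of length $1/H$. By (5), $\|\overline{\mathcal K}\|_*\le e^{2\pi}$ there. By (13), this $H\times(N/H)$ submatrix of $M$ has spectral norm at most $e^{2\pi}\epsilon\sqrt N$. Its mean is therefore at most $e^{2\pi}\epsilon$ in modulus, and the claim follows.

**Step 2: $|\mathbb E[\Psi G]|\ge c_rJ\delta^q$.** A product of $k$ distinct digit signs is orthogonal to polynomials of degree less than $k$. Expand $G$ in its power series. The terms of degree less than $q$ contribute nothing. In degree $q$, only the single products $\rho_j\chi_j$ contribute, and for every $j$,

$$\mathbb E[\rho_j\alpha^q]\;\mathbb E[\chi_ju^q]=(q!)^2\,2^{-q(q+3)}.$$

The contribution of degree $q$ thus has modulus $(2\pi)^qq!\,2^{-q(q+3)}J\delta^q$. The remainder is $\lesssim\delta^{q+1}\le\delta^q/Q$.

**Step 3: $|\mathbb E[\Psi G(1+M)]|\lesssim\delta^q/Q$.** The expansion of $\Psi$ has fewer than $H$ terms $\rho(\alpha)\chi(u)$. Fix one of them, and an index $j$ that occurs in it. Partition the averaging set into blocks of level $\log_2K-jq$. On each block, $\alpha$ fills a dyadic interval of length $2^{jq}$ and $u$ fills one of length $2^{-jq}$. There, both $\rho$ and $\chi$ are orthogonal to polynomials of degree less than $q$.

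Fix a block and write $\xi=\xi_0+\alpha$ on it. Let $\mu$ be the root mean square of $M$ on the block, and give functions of $t$ the root mean square norm. Put

$$h_\alpha(t)=G\cdot(1+M(\xi,t)),\qquad\Omega(t)=e^{4\pi i\xi_0t}.$$

Up to a constant phase, row $\xi$ of the Jacobian is $e_{\xi_0}h_\alpha$. By the rank property, all the functions $h_\alpha$ and $\Omega\overline{h_\alpha}$ lie in one complex space $W$ of dimension at most $2q$.

For $a<q$, take the $a$-th forward difference of $h_\alpha$ in $\alpha$ and divide by $(-2\pi i\delta)^a$. This shows that $W$ contains vectors within distance

$$\lesssim\kappa:=\delta+\mu\delta^{1-q}$$

of each of the $2q$ functions $u^a$ and $\Omega u^a$, $a<q$.

Sums of $\Omega$ over consecutive grid points have modulus at most $N/K$, and the block has at least $\delta N/H$ columns. Summation by parts shows that the means of $\Omega u^a$ and $\chi\Omega u^a$ are $\lesssim1/Q$ for $a\le2q$. The Gram matrix of $1,u,\dots,u^{q-1}$ has an inverse of norm $\lesssim1$, because $u$ runs over at least $K/H$ equispaced points filling an interval of length at least $1/H$. The cross terms are $\lesssim1/Q$, so the same holds for the Gram matrix of all $2q$ functions.

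We deduce that

$$|\operatorname{mean}(\chi h)|\lesssim(\kappa+1/Q)\,\|h\|\qquad(h\in W).\tag{14}$$

Indeed, if $\kappa$ is below a suitable threshold $1/(C_rH^{C_r})$, the approximating vectors form a basis of $W$, in which $h$ has coefficients $\lesssim\|h\|$. Each basis vector has mean $\lesssim\kappa+1/Q$ against $\chi$. Above that threshold, (14) follows from the Cauchy–Schwarz inequality.

Apply (14) to $h=\operatorname{mean}_\alpha\rho(\alpha)h_\alpha$. Since $\rho$ annihilates the terms of $G$ of degree less than $q$, we have $\|h\|\lesssim\delta^q+\mu$. The block mean of $\rho\chi G(1+M)$ is therefore

$$\lesssim(1/Q+\mu\delta^{1-q})(\delta^q+\mu).$$

The average of $\mu^2$ over the blocks is at most $\epsilon^2\lesssim\delta^{2q}$. Averaging over the blocks and summing over the terms of $\Psi$ proves Step 3.

**Conclusion.** We have

$$\mathbb E[\Psi G]=\mathbb E[\Psi G(1+M)]-\mathbb E[\Psi M]-\mathbb E[\Psi(G-1)M].$$

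The last term is $\lesssim\delta\epsilon\lesssim\delta^q/Q$. Steps 1–3 now give

$$c_rJ\delta^q\le2e^{2\pi}\epsilon+2Q^{-1/2}\delta^q .$$

Since $J=\lfloor c'\log_2Q\rfloor$, the theorem follows for large $Q$. ∎
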